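# Deciding First-Order Fragments via Spanning Matrices and Automatic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenhofer, Rawson and Kovács encode the connection method as Boolean satisfiability and show that a refined encoding decides the Bernays–Schönfinkel class. We add one family of constraints to their encoding. Search remains sound and complete, each round remains in $\Sigma_2^P$, and fair search terminates on every input that has an automatic model. We then construct automatic models for three fragments without the finite model property. One is a common extension of the Rabin and Shelah classes, whose decidability appears to be new. Consequently, the refined calculus decides every decidable standard prefix-vocabulary class, with or without equality, that is not essentially finite.

## 1 Introduction

A complete first-order prover halts on unsatisfiable input, but need not halt otherwise. Goal-directed provers are particularly exposed: a single recursive clause can produce new subgoals forever, and each partial proof along the way may look perfectly reasonable. One measure of a calculus is therefore the range of fragments that it decides.

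Eisenhofer, Rawson and Kovács [9,10] let a SAT solver search for matrix proofs in Bibel's connection method [2]. Unsat cores determine which clauses receive more copies, and an empty core shows that there is no proof. They prove that, with suitable refinements, this search decides the Bernays–Schönfinkel class [9, Theorem 6]. Their argument counts the ground instances of a clause, so it needs a finite Herbrand universe. Most decidable fragments have infinite Herbrand universes, and some have satisfiable sentences with no finite model.

*Our aim is to extend this theorem to the other decidable prefix classes.* We allow the solver to learn from partial interpretations described by finite automata (Section 3). The resulting search terminates whenever the input has an automatic model. The main work is to show that such models exist. We do so for $\exists^*\forall\exists^*$ sentences with equality and one unary function whose monadic subformulas may be quantified without restriction (Section 4). This class contains both the Rabin and the Shelah class. We also treat two-variable logic with counting and relational, equality-free $\forall\exists\forall$ Krom sentences (Section 5).

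It follows that one calculus, which is never told the fragment of its input, decides all seven maximal decidable standard classes (Section 6). Bernays–Schönfinkel is contained in the first of the seven. Leaving aside the essentially finite classes, no algorithm decides any further standard class.

## 2 Preliminaries

Signatures are finite. The input is a finite set $N$ of non-empty clauses over a signature with at least one constant. Sentences are brought into this form by the usual Skolemisation and clausification, and equality is axiomatised. Some input clauses are designated *start clauses*. We assume throughout that the remaining clauses are jointly satisfiable. Choosing all negative clauses as start clauses always achieves this.

### 2.1 Matrices and Satisfiability Solving

A *matrix* is a finite set of variable-disjoint copies $C^k$ of input clauses. A *path* picks one literal occurrence from each copy. Under a substitution, a path is *closed* if it contains complementary literals and *open* otherwise. A *matrix proof* is a matrix with a substitution that closes every path. By Herbrand's theorem, $N$ is unsatisfiable iff it has a matrix proof. We write $L\bowtie K$ if some substitution makes $L$ and $K$ complementary, and $L\bowtie D$ if this holds for some $K$ in a fresh copy of $D$.

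Following [9], $J_1,\dots,J_n\Vdash F$ denotes the constraint $J_1\wedge\dots\wedge J_n\Rightarrow F$, which may be given to the solver lazily. An *unsat core* is a set of assumptions that is inconsistent with the constraints. It need not be minimal.

### 2.2 Automatic Structures

A relation on words is *regular* if a finite automaton recognises it while reading the padded arguments in parallel. A structure is *automatic* if, up to isomorphism, its domain, its relations and the graphs of its functions are regular. Finite structures and $(\mathbb Z,+,<)$ are automatic. Every relation that is first-order definable in an automatic structure is regular, and truth of first-order sentences can be decided from the automata [3,18].

If a sentence has an automatic model, so does its clause form. Interpret equality as identity, interpret any auxiliary predicates by their definitions, and let Skolem functions select least witnesses in the length-lexicographic order, which is regular.

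### 2.3 Standard Classes

A *standard class* $[\Pi,p,q]$ restricts the quantifier prefix and the numbers of predicate and function symbols of each arity. The subscript $=$ permits equality. A class is *essentially finite* if it has finitely many prefixes and a finite relational vocabulary. Such classes are decidable by table lookup.

By the classification in [4], every other standard class with a decidable satisfiability problem is contained in one of the following.

| Class | Name | Finite model property |
|---|---|---|
| $[\exists^*\forall^*,\mathit{all},(0)]_=$ | Bernays–Schönfinkel–Ramsey | yes |
| $[\exists^*\forall^2\exists^*,\mathit{all},(0)]$ | Gödel–Kalmár–Schütte | yes |
| $[\mathit{all},(\omega),(\omega)]$ | Löb–Gurevich | yes |
| $[\exists^*\forall\exists^*,\mathit{all},\mathit{all}]$ | Gurevich–Maslov–Orevkov | yes |
| $[\exists^*,\mathit{all},\mathit{all}]_=$ | Gurevich | yes |
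| $[\mathit{all},(\omega),(1)]_=$ | Rabin | no |
| $[\exists^*\forall\exists^*,\mathit{all},(1)]_=$ | Shelah | no |

Here $(\omega)$ permits any number of unary symbols, $(1)$ one unary symbol, and $(0)$ none.

## 3 Encoding Matrices with Autarkies

We first fix a precise version of the encoding $\mathcal E_U$ of [9]. We then extend it to our encoding $\mathcal E_A$.

### 3.1 Selectors, Connections and Paths

A *multiplicity* $\mu$ makes copies $C^1,\dots,C^{\mu(C)}$ of each input clause available. Put $|\mu|=\sum_C\mu(C)$. There are *selectors* $S_C^k$ for $1\le k\le\mu(C)+1$, and *connection variables* $\langle L\sim K\rangle$ for literals $L\bowtie K$ in different available copies. We require

$$\bigvee_{C\text{ start}}S_C^1,\qquad S_C^{k+1}\Vdash S_C^k,\qquad \langle L\sim K\rangle\Vdash S_C^i\wedge S_D^k\quad(L\in C^i,\ K\in D^k).\tag{1}$$

*Unification constraints* forbid every set of connections that has no simultaneous unifier.

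For a non-empty matrix $M$ of available copies, let $\bar S_M$ be its selectors. Each path $U$ through $M$ must be closed or connect to something outside $M$:

$$\bar S_M\Vdash\bigvee_{L,K\in U}\langle L\sim K\rangle\ \vee\ \bigvee_{L\in U}\Big(\bigvee_{K\text{ outside }M}\langle L\sim K\rangle\ \vee\bigvee_{D:\,L\bowtie D}S_D^{\mu(D)+1}\Big).\tag{2}$$

Disjunctions range over the variables that exist. When $M$ is a single copy, (2) is the requirement of [9] that every literal be connected. The encoding $\mathcal E_U$ consists of (1), (2) and the unification constraints. The assumptions $\kappa_D:=\neg S_D^{\mu(D)+1}$ confine the solver to available copies.

The last selector of a clause only signals that more copies are wanted, and has no connection variables. Omitting these is mentioned as an option in [10, Example 5]. We need the omission in order to trust empty cores.

*Example 1.* Take the start clause $\neg P(a)\vee\neg P(b)$ and $D:=P(x)$, with $\mu(D)=0$. If $S_D^1$ stood for a copy subject to unification, both literals would have to connect to $P(x^1)$. The empty set would then be a core, although the input has a proof.

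Once function symbols are present, cores may never become empty.

*Example 2.* Take the start clause $\neg P(a)$ and $D:=P(x)\vee\neg P(f(x))$. For any $\mu$, connect $\neg P(a)$ to $P(x^1)$ and each $\neg P(f(x^k))$ to $P(x^{k+1})$, as far as copies are available, and make all selectors of $D$ true. This satisfies $\mathcal E_U$, so no core is empty. There is no proof either. Inspecting the chain for redundancy cannot help: it is part of the only minimal proof once a unit $P(f^k(a))$ with $k>\mu(D)$ is added.

### 3.2 Autarky Constraints

A *partial automatic structure* interprets function symbols as an automatic structure does. It assigns to each predicate two disjoint regular relations, its true and its false tuples. Under a variable assignment, a literal is therefore true, false or undefined. A clause is

- *satisfied* if every assignment makes one of its literals true;
- *safe* if every assignment that makes one of its literals false also makes one true.

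Satisfied clauses are safe, and both properties pass to instances. Safety is the first-order form of the *autarky* condition [19].

Both properties are decidable by Section 2.2. A *certificate* consists of automata, a list of clauses tagged safe or satisfied, and a computation of the decision procedure confirming that the automata define a partial structure and that the tags are correct. It also certifies each literal-by-literal instance of a listed clause, and a clause certified satisfied counts as certified safe. Certificates can be checked in time polynomial in their length.

Let $M$ consist of the first $m(D)\le\mu(D)$ copies of each $D$. Let $\bar c$ be a set of connection variables within $M$, with most general unifier $\sigma$. Suppose that a certificate of length at most $|\mu|$ certifies every clause of $\sigma(M)$ safe and at least one satisfied. If $N'$ is the set of input clauses that it certifies safe, we require

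$$\bar S_M,\ \bar c\ \Vdash\bigvee_{D\in N\setminus N'}S_D^{m(D)+1}.\tag{3}$$

The encoding $\mathcal E_A$ is $\mathcal E_U$ together with all instances of (3).

**Proof search.** Initially $\mu$ is $1$ on start clauses and $0$ elsewhere. Each round proceeds as follows.

1. If $\mathcal E_A$ is unsatisfiable without assumptions, report that $N$ is satisfiable.
2. If $\mathcal E_A$ is satisfiable under all $\kappa_D$, report that $N$ is unsatisfiable.
3. Otherwise, take any core and increment $\mu(D)$ for at least one $\kappa_D$ in it.

Search is *fair* if every clause that occurs in infinitely many cores is incremented infinitely often.

### 3.3 Correctness and Complexity

The constraints tolerate a minimal proof even when only part of it is available.

**Lemma 1 (Truncation).** *If $N$ is unsatisfiable, there is $g:N\to\mathbb N$ such that, for every $\mu$, the encoding $\mathcal E_A$ has a model in which $S_C^k$ is true iff $k\le g(C)$.*

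*Proof.* Take a minimally unsatisfiable finite set $G$ of ground instances. Write $G=\theta(M^*)$, where $M^*$ has one copy for each member of $G$, namely $C^1,\dots,C^{g(C)}$ for each $C$. Assign selectors as stated. Make $\langle L\sim K\rangle$ true iff both literals lie in $M^*$ and $\theta$ makes them complementary. Since $M^*$ must contain a start clause, (1) holds. The substitution $\theta$ witnesses the unification constraints.

For (2), suppose $\emptyset\ne M\subseteq M^*$. If $\theta$ closes $U$, the first disjunction holds. Otherwise, minimality provides an open path $V$ through $M^*\setminus M$. As $U\cup V$ is closed, some $L\in U$ is complementary under $\theta$ to some $K\in V$, say in $D^k$. If $k\le\mu(D)$, then $\langle L\sim K\rangle$ is true. If not, $L\bowtie D$ and $S_D^{\mu(D)+1}$ is true.

Suppose that an instance of (3) fails. Then $\theta$ is an instance of $\sigma$ on $M$, and every copy in $M^*\setminus M$ comes from $N'$. So all clauses of $G$ are safe and at least one has a true literal. The clauses without a true literal form a proper subset of $G$, which is satisfiable. By safety, they contain only undefined literals. Satisfying them by an assignment to the undefined atoms satisfies all of $G$, a contradiction. ∎

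**Theorem 1 (Soundness).** *Every answer of search over $\mathcal E_A$ is correct.*

*Proof.* An answer in step 1 is correct by Lemma 1. In step 2, let $M$ be the matrix of selected copies, which is non-empty by (1). By (1) and the assumptions, the second part of (2) is false. So every path through $M$ contains a true connection. The true connections have a common unifier, which makes $M$ a matrix proof. ∎

**Theorem 2 (Completeness).** *If $N$ is unsatisfiable, fair search over $\mathcal E_A$ finds a matrix proof.*

*Proof.* The model of Lemma 1 satisfies every $\kappa_D$ with $\mu(D)\ge g(D)$. Hence each core contains some $\kappa_D$ with $\mu(D)<g(D)$. In an infinite run, the same $D$ would do so infinitely often, contradicting fairness. The run is therefore finite, and by Theorem 1 it ends in step 2. ∎

**Theorem 3 (Complexity Bound).** *Satisfiability of $\mathcal E_A$ under any set of assumptions is in $\Sigma_2^P$, where $\mu$ is given in unary.*

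*Proof.* There are polynomially many variables. Each constraint has a description of polynomial size, consisting of a matrix, a path, a set of connections and a certificate, as applicable. With unifiers represented as directed acyclic graphs, we can check a description and evaluate its constraint in polynomial time. We guess an assignment and quantify universally over descriptions. ∎

**Theorem 4 (Termination).** *Suppose that some partial automatic structure makes all input clauses safe and all start clauses satisfied. Then search over $\mathcal E_A$ terminates. In particular, it terminates if $N$ has an automatic model.*

*Proof.* Fix a certificate for these facts. Each unfinished round increases $|\mu|$, so the certificate eventually becomes short enough. For each start clause $C$, apply (3) with $M=\{C^1\}$ and $\bar c=\emptyset$. Since $N'=N$, this gives $\neg S_C^1$. These constraints contradict (1), so search stops in step 1. ∎

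*Example 3.* Some satisfiable clause sets have no automatic model, since satisfiability is not recursively enumerable. Add one, over new symbols, to Example 2, keeping the same start clause. Search over $\mathcal E_U$ still diverges, and so does a search for an automatic model. Theorem 4 nevertheless applies: take one element, make $P$ false, and leave all other predicates undefined.

## 4 Automatic Models for Rabin–Shelah

Fix one unary function symbol $f$. A formula is *monadic* if it uses only $f$, constants, unary predicates and equality. A *Rabin–Shelah sentence* has the form

$$\exists\bar x\,\forall y\,\exists\bar z.\ \varphi,$$

where $\varphi$ is a Boolean combination of atoms of any arity and of monadic formulas, and $f$ is the only non-constant function symbol. The monadic formulas may have any quantifier structure and any number of free variables. Nullary predicates can be replaced by their truth values, so we ignore them.

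This class contains the last two classes of Section 2.3 and allows them to interact. For example, a sentence can say that $f$ is injective and also impose $\forall\exists^*$ conditions on relations of high arity.

Our plan is to make all relations definable by monadic formulas. We first treat the monadic case.

### 4.1 Monadic Sentences

The following lemma combines standard facts [3,4]. We use Rabin's basis theorem: a monadic second-order (MSO) sentence that holds in some finitely labelled infinite binary tree holds in a *regular* one, that is, one with finitely many subtrees up to isomorphism [25].

**Lemma 2 (Monadic Models).** *Every satisfiable monadic sentence has an automatic model.*

*Proof.* Quantify the constants existentially and take a countable model. In each connected component of the graph of $f$, choose a root $r$, on the cycle if there is one. In that case, delete the edge from $r$ to $f(r)$ and mark $f(r)$. This leaves a countable rooted forest. Label each node with its unary predicates and with the direction of the edge to its parent. Encode the forest in the binary tree by first children and next siblings, marking the nodes in use.

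Fixed MSO formulas recover the domain, the predicates and the graph of $f$. One MSO sentence states that these formulas define a model of our sentence. By the basis theorem, they do so in a regular tree.

An MSO-definable relation on the nodes of a regular tree is regular. Indeed, a word automaton reading a tuple of nodes can guess a run of the corresponding tree automaton along the branches to those nodes. Whether the run extends to an accepting run on a subtree off these branches depends only on the state and on one of finitely many subtrees. ∎

### 4.2 Eliminating Monadic Quantifiers

A sentence is in *normal form* if it is

$$\bigwedge_{i=1}^p(f\text{ is injective on }I_i)\ \wedge\ \forall y\,\exists\bar z.\ \varphi,\tag{4}$$

where the $I_i$ are unary predicates, $\varphi$ is quantifier-free, and $f$ occurs in $\varphi$ only in positive atoms $f(v)=w$ between variables or constants. The next proof uses a familiar kind of quantifier elimination for one unary function, cf. [8].

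**Lemma 3 (Normal Form).** *Every satisfiable Rabin–Shelah sentence is entailed by a satisfiable sentence in normal form, over a signature with additional constants and unary predicates.*

*Proof.* Fix a model and name the witnesses for $\bar x$ by constants. We expand the model step by step, collecting injectivity statements and $\forall\exists^*$ sentences that are true in it. Such sentences can enforce the following, where $P$ is new.

(a) $P(y)\leftrightarrow\chi(y)$, for quantifier-free $\chi$. This already has the required form.

(b) The truth value of $\exists^{\ge k}z.\,Q(z)$ in the model. If true, the statement is existential. If false, use $k-1$ new constants and state that each element of $Q$ equals one of them.

(c) $P(y)\leftrightarrow\exists^{\ge k}z.\,(f(z)=y\wedge Q(z))$. The forward implication is $\forall\exists^*$. For the converse, state that $\{z:Q(z)\wedge\neg P(f(z))\}$ is covered by $k-1$ new predicates, on each of which $f$ is injective.

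We show that, modulo finitely many such facts, each monadic formula is equivalent to a quantifier-free monadic formula. It suffices to eliminate $\exists z$ from a conjunction of literals that all contain $z$. By (a), merge those with no other variable into one atom $Q(z)$. The rest have the form $f^i(z)=t$ or $f^i(z)\ne t$, with $z$ not in $t$. We use induction on the largest such $i$.

If a literal $z=t$ occurs, substitute $t$ for $z$. Otherwise, let $z\ne t_1,\dots,z\ne t_k$ be the literals with $i=0$. If there are no literals with $i>0$, the formula says that $|Q|$ exceeds the number of distinct $t_j$ in $Q$. By (b), for thresholds up to $k+1$, this is a quantifier-free condition.

If there are literals with $i>0$, write their conjunction as $\chi(f(z))$. The formula is equivalent to

$$\exists w.\Big(\chi(w)\wedge\exists z.\big(f(z)=w\wedge Q(z)\wedge\textstyle\bigwedge_j z\ne t_j\big)\Big).$$

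The inner formula says that $w$ has more preimages in $Q$ than there are distinct $t_j$ with $Q(t_j)$ and $f(t_j)=w$. By (c), it is a Boolean combination of atoms $P(w)$, atoms $w=f(t_j)$, and atoms without $w$. In disjunctive normal form, each disjunct has a smaller largest exponent on $w$, so induction applies.

The original sentence has now become $\forall\exists^*$. Merge it with the collected $\forall\exists^*$ sentences, sharing the universal variable. Finally, name every compound term by a new existential variable. ∎

### 4.3 Defining Relations Monadically

Different elements may make conflicting demands on the same tuple. We avoid conflicts by giving each element new copies of its witnesses, labelled with the relations that they should satisfy. Injectivity and constants prevent some witnesses from being copied. The main task is to arrange that these witnesses either are close to the element or belong to one fixed finite set.

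**Lemma 4 (Definable Relations).** *Every satisfiable sentence in normal form has a model in which, after adding finitely many unary predicates, every relation is defined by a monadic formula.*

*Proof.* Assume that there is a constant, and let $\mathfrak A$ be an $\omega$-saturated model of (4), with domain $A$. For each $a\in A$, choose witnesses for $\bar z$. Let $W_a$ consist of $a$, these witnesses and the constants. Fix $n$ with $|W_a|\le n$ for all $a$.

**Steps.** The distance between $u$ and $v$ in the undirected graph of $f$ is the least $i+j$ with $f^i(u)=f^j(v)$, or $\infty$ if there is none. The *norm* $\|u\|$ is the distance to the nearest constant. Elements of infinite norm are *remote*.

Let $T$ consist of the elements of all $I_i$, the periodic points of $f$, and all $f^j(c)$ for constants $c$ and $j\ge0$. The number of preimages of an element in $T$ is uniformly bounded. There is at most one in each $I_i$, at most one periodic one, and at most one non-periodic one in the orbit of each constant.

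A *step* leads from $u$ forward to $f(u)$, or backward to a preimage of $u$ in $T$. Let $\Delta_m(u)$ be the set reachable from $u$ in at most $m$ steps. Its size is bounded independently of $u$. Put

$$\Delta(u)=\bigcup_m\Delta_m(u),\qquad A_0=\bigcup_{c\text{ constant}}\Delta(c).$$

A forward step undoes a preceding backward step, so we may always take forward steps first. In particular, $A_0\subseteq T$. No element of $A_0$ is remote. We need two facts.

**(F1)** If $v\in\Delta(u)\cup A_0$ has distance at most $m$ from $u$, then $v\in\Delta_m(u)$.

The set $\Delta(u)\cup A_0$ is closed under $f$, and its elements outside $T$ have the form $f^k(u)$. Let $f^i(u)=f^j(v)$ with $i+j\le m$. If $v,\dots,f^{j-1}(v)$ all lie in $T$, take $i$ steps forward and $j$ back. Otherwise, let $l<j$ be least with $f^l(v)\notin T$, and write $f^l(v)=f^k(u)$. If $k\ge i$, then $f^l(v)=f^{k-i+j}(v)$ is periodic and so lies in $T$. Hence $k<i$, and we take $k$ steps forward and $l$ back.

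**(F2)** If $v,w\in\Delta_n(u)$, then $w\in\Delta_{2n}(v)$ or $v\in\Delta_{2n}(w)$.

Suppose that $v$ is reached by $k$ steps forward and $l$ back, and $w$ by $k'$ forward and $l'$ back. By symmetry, let $k\le k'$. From $v$, take $l+k'-k$ steps forward and $l'$ back.

**Remote twins.** Let $P\subseteq A_0$ be finite and let $H$ be disjoint from $P$. A *twin* of $H$ over $P$ is a map $u\mapsto u'$ from $H$ to remote elements which, extended by the identity on $P$, is an isomorphism between the induced relational structures. Here $f$ is treated as a binary relation.

For each such $P$ there is an $m$ such that every set of at most $n$ elements, all of norm greater than $m$, has a twin over $P$. To see this, note that tuples of length at most $n$ have finitely many isomorphism types over $P$, each described by a formula with parameters in $P$. The condition $\|x\|>m$ is first-order. If a type has, for every $m$, a realisation with all norms greater than $m$, then saturation gives a realisation by remote elements. Choose $m$ large enough to exclude all other types and to exceed the norms in $P$.

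Starting from $m_0=0$, define

$$P_j=\{v\in A_0:\|v\|\le m_j\},$$

and let $m_{j+1}>m_j$ be such a bound for $P_j$. Each $P_j$ is finite by (F1).

**Splitting the witnesses.** Let $W_a^0$ be the connected component of $a$ in the graph of $f$ restricted to $W_a$. Choose $j=j(a)$ such that no element of $W_a$ has norm in $(m_j,m_{j+1}]$, subject to

$$0\le j(a)\le n\ \text{ if }W_a^0\cap P_n=\emptyset,\qquad n\le j(a)\le 2n\ \text{ otherwise}.\tag{5}$$

Both ranges offer $n+1$ disjoint intervals, so a choice exists. Split $W_a\setminus W_a^0$ into the set $W_a^1$ of elements of norm at most $m_j$ and the set $W_a^2$ of elements of norm greater than $m_{j+1}$. No $f$-edge joins two of the three parts, and $W_a^2$ contains no constant. Fix a twin of $W_a^2$ over $P_{j(a)}$.

The witnesses that we shall not copy are

$$O_a=\big(W_a^0\cap(\Delta(a)\cup A_0)\big)\ \cup\ \big(W_a^1\cap A_0\big).$$

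By (F1),

$$O_a\subseteq\Delta_n(a)\cup P_{j(a)}\subseteq\Delta_n(a)\cup P_{2n}.\tag{6}$$

There is a finite colouring of $A$ that is injective on every set $\Delta_n(a)\cup P_{2n}$. Join each $v$ to all other elements of $\Delta_{2n}(v)$. If $k$ bounds the size of these sets, every finite subgraph has a vertex of degree at most $2k$. By compactness, the graph has a proper colouring with $2k+1$ colours. Give each element of $P_{2n}$ a new colour of its own and apply (F2).

**The new model.** Take a finite tournament in which, for every set of at most $n$ vertices, some vertex beats all of them [14]. Call its vertices *ranks*. A *name* is a pair of a colour and a rank. A *table* interprets the predicates of arity at least two on the set of names. A *label* consists of a rank, a table and a *flag* in $\{0,1,2\}$. The set $\Lambda$ of labels is finite.

The domain of our model $\mathfrak B$ is

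$$B=\{(a,\lambda): a\in A,\ \lambda:\Delta(a)\setminus A_0\to\Lambda\}.$$

Let $h(a,\lambda)=a$. Each element of $A_0$ has exactly one preimage under $h$, and this interprets the constants. The function $f$ sends $(a,\lambda)$ to $f(a)$ paired with the restriction of $\lambda$. Unary predicates and colours are pulled back along $h$. The label of $(a,\lambda)$ is $\lambda(a)$, or a fixed default if $a\in A_0$. Thus every element of $B$ has a rank, a name and a table.

If $u\in T$, then $\Delta(u)=\Delta(f(u))$, so applying $f$ loses no labels. Hence $f$ remains injective on each $I_i$.

A *labelling* is a map $\lambda:A\setminus A_0\to\Lambda$. It gives a map $\iota_\lambda:A\to B$ that pairs $u$ with the restriction of $\lambda$ to $\Delta(u)\setminus A_0$. This map commutes with $f$. Every element of $B$ has the form $\iota_\lambda(a)$, and by (6) the set $\iota_\lambda(O_a)$ depends only on that element. A tuple is *protected* if all its entries lie in one such set.

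For a predicate $R$ of arity at least two, define $R(\bar b)$ as follows.

1. If $\bar b$ is protected, use the value of $R(h(\bar b))$ in $\mathfrak A$.
2. Otherwise, if the rank of some entry beats the ranks of all entries different from it, look up the names of $\bar b$ in that entry's table. At most one element of $B$ can be such an entry.
3. Otherwise, $R(\bar b)$ is false.

**The relations are definable.** Add unary predicates that record, for each $b\in B$ with $h(b)=a$:

- its label and colour, and whether $a$ belongs to $T$ and to $P_{2n}$;
- the set of colours of $O_a$, and the relations of $\mathfrak A$ on $O_a$, transferred to these colours.

This is a finite amount of information. Define steps in $B$ using $h^{-1}(T)$. Since $\Delta(u)=\Delta(f(u))$ for $u\in T$, the steps from $\iota_\lambda(v)$ are exactly the images of the steps from $v$. So a single monadic formula defines $\iota_\lambda(\Delta_n(a)\cup P_{2n})$ from $b=\iota_\lambda(a)$.

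Colours are distinct on this set. The record at $b$ therefore identifies $\iota_\lambda(O_a)$ and the values that rule 1 assigns on it. Quantifying existentially over $b$ defines both the protected tuples and those among them that satisfy $R$. Rules 2 and 3 otherwise depend only on labels, colours and equality.

**Every element has witnesses.** Fix $b=(a,\lambda)$. We choose labellings $\lambda_0,\lambda_1,\lambda_2$, with $\lambda_0$ extending $\lambda$, and define $e:W_a\to B$ by

$$e(u)=\begin{cases}\iota_{\lambda_0}(u)&u\in W_a^0,\\ \iota_{\lambda_1}(u)&u\in W_a^1,\\ \iota_{\lambda_2}(u')&u\in W_a^2,\end{cases}$$

where $u\mapsto u'$ is the twin fixed above. Then $e(a)=b$, and $e(O_a)=\iota_{\lambda_0}(O_a)$ is determined by $b$.

List $W_a\setminus O_a$ as $u_1,\dots,u_k$. The labels of the $e(u_i)$ can be chosen freely and independently. In order, give $e(u_i)$ a rank that beats the ranks of $e(O_a)$ and of $e(u_1),\dots,e(u_{i-1})$. Since $e(O_a)$ has distinct colours, the $e(u)$ for $u\in W_a$ now have distinct names. Give every $e(u_i)$ the table obtained by transferring the relations of $\mathfrak A$ on $W_a$ to these names. Complete the labellings so that, at every point, the flag of $\lambda_2$ differs from those of $\lambda_0$ and $\lambda_1$.

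The map $e$ is injective. It preserves constants, the $f$-edges within $W_a$, and the truth values of unary predicates. It remains to show that $R(e(\bar u))$ in $\mathfrak B$ agrees with $R(\bar u)$ in $\mathfrak A$ for each tuple $\bar u$ from $W_a$.

If $e(\bar u)$ is not protected, then $\bar u$ contains some $u_i$. Rule 2 uses the table of the one with the largest index, and this gives the correct value.

Suppose instead that $e(\bar u)$ lies in $\iota_\nu(O_d)$ for some $d\in A$ and labelling $\nu$. If $\bar u$ avoids $W_a^2$, then $h(e(\bar u))=\bar u$ and rule 1 gives the correct value. So let $u\in W_a^2$ be an entry. Its twin $u'$ is remote and belongs to $O_d$. By (6), $u'\in\Delta_n(d)$, so $d$ is remote. Hence $W_d^0$ avoids $P_n$, and (5) and (6) give

$$O_d\subseteq\Delta_n(d)\cup P_n.$$

Consider any entry $v\in W_a^i$ of $\bar u$ with $i\in\{0,1\}$. It belongs to $O_d$. If $v\in\Delta_n(d)$, then by (F2) one of $v$ and $u'$, say $w$, lies in $\Delta(v)\cap\Delta(u')$. As $w$ is remote, it is outside $A_0$. From $e(v)=\iota_\nu(v)$ and $e(u)=\iota_\nu(u')$ we get $\lambda_i(w)=\nu(w)=\lambda_2(w)$, contradicting the choice of flags.

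Therefore $v\in P_n$. If $i=0$, then (5) gives $j(a)\ge n$. If $i=1$, then $\|v\|\le m_{j(a)}$. In both cases $v\in P_{j(a)}$. Thus $\bar u$ lies in $W_a^2\cup P_{j(a)}$, and $h(e(\bar u))$ is its image under the twin isomorphism. Rule 1 again gives the correct value.

Since $f$ occurs only in positive atoms of $\varphi$, the map $e$ takes the witnesses of $a$ to witnesses of $b$. Hence $\mathfrak B$ satisfies (4). ∎

**Theorem 5 (Rabin–Shelah Models).** *Every satisfiable Rabin–Shelah sentence has an automatic model.*

*Proof.* Apply Lemmas 3 and 4. In the normal form, replace each predicate of arity at least two by its monadic definition. The result is a satisfiable monadic sentence, which has an automatic model by Lemma 2. Interpreting the replaced predicates by their definitions gives an automatic model of the normal form, and hence of the original sentence. ∎

## 5 Automatic Models for Counting and Krom Sentences

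Two further decidable fragments without the finite model property fall under Theorem 4. Their classical analyses [1,17] are the starting point of the following constructions.

### 5.1 Two Variables with Counting

The logic $\mathrm C^2$ has two variables, unary and binary predicates, equality, and quantifiers $\exists^{\ge k}$. We use its Scott normal form [17,24]. Each sentence $\psi$ is entailed by a sentence

$$\forall x.\,\alpha\ \wedge\ \forall x\forall y.\,(x=y\vee\beta)\ \wedge\ \bigwedge_i\forall x\,\exists^{=k_i}y.\,(x\ne y\wedge E_i(x,y)),\tag{7}$$

with $\alpha,\beta$ quantifier-free, such that every infinite model of $\psi$ expands to a model of (7). The *1-type* of an element and the *2-type* of an ordered pair of distinct elements are their complete atomic descriptions.

**Theorem 6 (Counting Models).** *Every satisfiable $\mathrm C^2$ sentence has an automatic model.*

*Proof.* Finite models are automatic, so take an infinite model $\mathfrak A$ of (7). Say that $a$ *points to* $b\ne a$ if some $E_i(a,b)$ holds. Each element points to at most $m=\sum_ik_i$ others. A *king* is an element whose 1-type occurs finitely often.

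Any two 1-types of non-kings, possibly equal, are realised by a *silent* pair, in which neither element points to the other. Indeed, take disjoint sets of $2m+1$ realisations of each. At most $2m(2m+1)$ of the $(2m+1)^2$ pairs are not silent.

The *profile* of a non-king consists of its 1-type, its 2-type with each king, and the multiset of its 2-types with the non-kings it points to. There are finitely many profiles. Call one *frequent* if it occurs infinitely often. No king points to an element with a frequent profile.

For each 2-type $\tau$ in the multiset of a frequent profile, choose a frequent profile $\mathrm{next}(\tau)$ that has the second 1-type of $\tau$. If the second element of $\tau$ points back, require also that the multiset of $\mathrm{next}(\tau)$ contain the reverse $\tau^{-1}$. The first condition can be met because that 1-type occurs infinitely often. In the second case, infinitely many non-kings point along $\tau$, and each target points back to at most $m$ of them. So there are infinitely many targets, and one has a frequent profile.

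Let $X$ be the finite set of kings and elements with infrequent profiles. Let $X'$ consist of $X$ and everything that its elements point to. Start with the substructure on $X'$. Whenever $a\in X'\setminus X$ points along $\tau$ to an element outside $X'$, give $a$ a new child, joined by $\tau$ and assigned the profile $\mathrm{next}(\tau)$.

Join each new element to the kings as its profile prescribes. Give it, in the same way, one child for each entry of its multiset, omitting one occurrence of $\tau^{-1}$ if it was attached by $\tau$ and points to its parent. Make all remaining pairs silent. They consist of non-kings, so this is possible.

All 1-types and 2-types used occur in $\mathfrak A$. Elements of $X$ point to the same elements as before, and all others realise their profiles. Hence (7) holds.

Name each element by its root in $X'$ followed by a sequence of children, each given by a 2-type and an index at most $m$. The last letter determines the profile, so the domain and the parent relation are regular. Choose the silent 2-type of a pair from its 1-types, taken in length-lexicographic order. Then all relations are regular. ∎

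### 5.2 Krom Sentences

An *Aanderaa–Lewis sentence* has the form $\forall x\exists u\forall y.\,\varphi$, where $\varphi$ is a conjunction of clauses with at most two literals and contains no equality, constants or function symbols.

**Theorem 7 (Krom Models).** *Every satisfiable Aanderaa–Lewis sentence has a model definable in $(\mathbb Z,+,<)$, and hence an automatic model.*

*Proof.* Let $\Phi$ contain the instances of $\varphi$ with $x,y\in\mathbb Z$ and $u=x+1$. Each finite subset can be shifted into the Herbrand expansion over $\mathbb N$, so $\Phi$ is satisfiable. A ground clause $L\vee K$ gives edges $\neg L\to K$ and $\neg K\to L$, where a unit $L$ is read as $L\vee L$.

We first show that reachability $\to^*$ is definable in $(\mathbb Z,+,<)$. Represent a ground literal by a literal of $\varphi$, or its complement, together with values for $x$ and $y$. Literals with no representation have no edges. Following a clause leaves the two values unchanged. Changing the representation of a literal imposes equations, each saying that a new value is an old value plus a constant. This amounts to testing $x-y$ against constants and then setting each new value either arbitrarily or to an old value plus a constant.

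A finite automaton with two integer registers can simulate these moves using increments, decrements and tests for equality of the registers. It remembers swaps in its state, produces arbitrary values by loops, and copies a value by a loop followed by a test. Let it start from $(0,0)$ and load the initial values with separately named instructions. A pushdown can hold the difference of the registers, so the instruction sequences of runs between given states form a context-free language. By Parikh's theorem [22], their vectors of letter counts form a semilinear set. The initial and final values are linear in these counts, which proves definability.

We choose truth values canonically, in the spirit of parallel algorithms for 2-SAT [7]. Fix a definable well-order of ground literals, ordering integers as $0,1,-1,2,\dots$ and tuples lexicographically. Call $J$ *good* if $J\not\to^*\neg J$. By contraposition, a good literal cannot reach both a literal and its complement. As $\Phi$ is satisfiable, one literal of each complementary pair is good.

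For each pair, take the least good literal that reaches one of its members, and make that member true. This interpretation is definable. Suppose that $L\to K$, where $J$ made $L$ true and $J'$ made $\neg K$ true. Then $J\to^*K$ and $J'\to^*\neg L$, so minimality gives $J=J'$. This good literal reaches both $L$ and $\neg L$, a contradiction. Thus $\Phi$ holds. ∎

## 6 Deciding the Standard Classes

We can now state our extension of [9, Theorem 6]. It requires no reasoning about the size of the Herbrand universe.

**Theorem 8 (Decidability).** *Assume that search is fair and that the non-start clauses are jointly satisfiable. Then search over $\mathcal E_A$, applied to the clause form of a sentence, decides satisfiability for*

1. *every class with the finite model property;*
2. *the Rabin–Shelah class;*
3. *the logic $\mathrm C^2$;*
4. *the Aanderaa–Lewis class.*

*Proof.* On unsatisfiable input, search terminates by Theorem 2. A satisfiable sentence in these classes has a finite model, or an automatic model by Theorem 5, 6 or 7. Its clause form then has an automatic model, so search terminates by Theorem 4. The answer is correct by Theorem 1. ∎

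The first item includes Bernays–Schönfinkel, with or without equality, as well as the guarded fragment [16].

**Corollary 1 (Standard Classes).** *Under the same assumptions, search over $\mathcal E_A$ decides a standard class that is not essentially finite if and only if that class is decidable.*

*Proof.* If the class is decidable, it lies in one of the seven classes of Section 2.3. The first five have the finite model property, and the last two consist of Rabin–Shelah sentences. The converse is immediate. ∎

## 7 Related Work

The matrix encoding, deepening by unsat cores, and the $\Sigma_2^P$ bound for a round are due to Eisenhofer, Rawson and Kovács [9]. Their later paper [10] adds an implementation. Autarkies originate with Monien and Speckenmeyer [19], and Van Gelder uses them to prune propositional model elimination [27].

Refinements of resolution decide many individual fragments [15]. Other calculi are complete for both refutation and finite satisfiability [5,20], and so already achieve the first item of Theorem 8. That guarantee does not cover the other three items. Simultaneous search for refutations and models goes back at least to Caferra and Zabel [6], and Peltier represents infinite models by tree automata [23].

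Closest in method is the *symbolic model property* of Elad, Padon and Shoham [12] and Elad and Shoham [13]. They establish it for ordered extensions of stratified formulas and deduce decidability by enumerating finitely represented models. Theorem 4 rests on the same principle. In particular, once Theorems 5–7 are known, interleaving any complete prover with an enumeration of automatic structures also decides the classes of Theorem 8. Constraint (3) additionally lets structures that are not models prune the search, as in Example 3.

Decidability was known separately for the Rabin class [4,25], the Shelah class [26], $\mathrm C^2$ [17,21] and the Aanderaa–Lewis class [1]. The proof for the Shelah class in [4, Section 7.3] also ends in a reduction to the monadic theory of one function. Unlike ours, that reduction is effective and handles finite satisfiability. Eiter, Gottlob and Gurevich show that existentially quantified relations under an $\exists^*\forall\exists^*$ prefix define only regular languages of finite words [11], a result similar in spirit to Lemma 4. Voigt extends several classical fragments by separating variables, with translations back into the original fragments [28]. We know of no earlier decidability proof for the Rabin–Shelah class, and of no earlier connection calculus shown to decide all seven standard classes.

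## 8 Conclusion

Autarky constraints extend SAT-based matrix search from Bernays–Schönfinkel to every decidable standard class that is not essentially finite, and to several fragments outside that classification. The main ingredient is the existence of automatic models for Rabin–Shelah sentences. Our termination proofs give no explicit bound on the number of rounds, and we have not implemented the encoding. Finding useful automata quickly from open paths is the main practical question that remains.
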